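# A SHORT PROOF OF THE ERROR ASYMPTOTICS OF LATIN HYPERCUBE SAMPLING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider Latin Hypercube Sampling in fixed dimension, for a product distribution with continuous marginals. By a theorem of Stein, the normalized error for a square integrable function tends to its distance from the additive functions. Mathé showed that the convergence is uniform on relatively compact classes, but not on the unit ball. We give a short proof of these results. It rests on the observation that the density of two sample points is a small nonnegative kernel plus a term which, in either variable, the method integrates exactly. No ANOVA decomposition, orthogonal basis or formula for the best additive fit is needed.

*Mathematics Subject Classification.* Primary 65C05; Secondary 62D05.

*Key words and phrases.* Latin Hypercube Sampling, additive functions, asymptotic variance.

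## 1. INTRODUCTION

Let $F$ be a product distribution on $\mathbb R^d$ with continuous marginal distribution functions $F_1,\dots,F_d$. Latin Hypercube Sampling, due to McKay, Beckman and Conover [5], estimates the integral of $f\in L_2(dF)$ by an average $\vartheta_N(f)=\frac1N\sum_{k=1}^N f(X_k)$ over random points which are stratified in every coordinate. Its error is

$$e(\vartheta_N,f):=\Big(\mathbf E\Big|\vartheta_N(f)-\int f\,dF\Big|^2\Big)^{1/2}.$$

For independent points, $\sqrt N$ times the error is the distance from $f$ to the constants. Stein [8] found that for Latin Hypercube Sampling the constants are replaced, in the limit, by the space $\mathcal A$ of additive functions $\sum_{l=1}^d h_l(x_l)$, $h_l\in L_2(dF_l)$. That is, $\sqrt N e(\vartheta_N,f)$ tends to

$$\Phi_{LHS}(f):=\inf\{\|f-h\|_2,\ h\in\mathcal A\}.$$

The proofs known to us take one of two routes. The first expands the joint density of two sample points, which is a product of $d$ factors, and identifies the leading terms with the main effects of $f$; see Stein [8] and, for vector-valued functions, Loh [3]. Mathé [4] carried this out in full, expressing all $2^d$ terms through orthogonal projections, and obtained the statements on uniformity. The second route decomposes the integrand into ANOVA components or Haar functions and computes the contribution of each part; see Owen [6, 7] and, for smooth integrands and more general designs, He [2].

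Our purpose is to show that neither expansion is necessary. We subtract from $f$ its projection onto a finite-dimensional space on which $\vartheta_N$ is exact. The correlation which remains is then bounded in one step, using only that a nonnegative integer $K$ satisfies

$$\mathbb I_{\{K=0\}}+K-1\ge 0.$$

Beyond Fubini's theorem and projection onto a subspace, the proof uses only the density of step functions in $L_2$ of the line.

The individual ingredients are familiar. The law of two sample points goes back to [5, 8]. Passing to a regression residual is customary in balanced survey sampling, see Deville and Tillé [1]. The displayed inequality is Boole's, and the way we bound a nonnegative kernel is Schur's test. What we contribute is the argument that combines them. The resulting estimate, Proposition 2, could also be extracted from Owen's exact variance formula [7], which takes more work but gives constants independent of $d$.

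Section 2 fixes the notation, and Section 3 illustrates the idea for $d=2$. The results are stated in Section 4 and proved in Sections 5 and 6. Section 7 covers vector-valued integrands.

## 2. THE SAMPLING SCHEME

Throughout, $d\ge1$ is fixed, $N\ge2$, and the $F_l$ are continuous. This includes the setting of [4], where they have densities.

The quantiles of $F_l$ cut the real line into intervals $\Delta^l_1,\dots,\Delta^l_N$ of probability $1/N$ each. We call the $dN$ sets $\{x\in\mathbb R^d,\ x_l\in\Delta^l_i\}$ *slabs*, and the $N^d$ sets $\prod_l\Delta^l_{i_l}$ *cells*. Let $\pi_1,\dots,\pi_d$ be independent uniform permutations of $\{1,\dots,N\}$. Given these, the points $X_1,\dots,X_N$ are drawn independently, $X_k$ according to $F$ conditioned on the cell $\prod_l\Delta^l_{\pi_l(k)}$.

Put

$$K(x,y):=\text{number of slabs containing both }x\text{ and }y,\qquad p:=(1-1/N)^d.$$

For every $y$ we have

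$$\int K(x,y)\,dF(x)=\frac dN,\qquad \int\mathbb I_{\{K(x,y)=0\}}\,dF(x)=p.\tag{1}$$

We shall use three properties of the sample.

(a) Every slab contains exactly one of the points.

(b) Every $X_k$ has distribution $F$.

(c) For $j\ne k$, the pair $(X_j,X_k)$ has density $p^{-1}\mathbb I_{\{K=0\}}$ with respect to $F\otimes F$.

Property (a) holds because the $\pi_l$ are permutations, and (b) because the cell of $X_k$ is uniformly distributed. For (c), the cells of $X_j$ and $X_k$ are uniform among the $(N(N-1))^d$ ordered pairs of cells with no slab in common. Given the two cells, the density is $N^{2d}$ on their product, and $N^{2d}/(N(N-1))^d=p^{-1}$.

## 3. ROWS AND COLUMNS IN THE PLANE

This section serves as motivation only. Let $d=2$, so that the slabs are rows and columns, and suppose that $r\in L_2(dF)$ has integral zero over each of them. Given $X_2=y$, the point $X_1$ ranges over the plane with the row and the column of $y$ removed. The integrals of $r$ over the plane, the row and the column all vanish. Only the cell of $y$ contributes, because it has been removed twice. Summing over the cells $C$ and using the Cauchy–Schwarz inequality, we get

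$$0\le\mathbf E\,r(X_1)r(X_2)=\frac1p\sum_C\Big(\int_C r\,dF\Big)^2\le\frac{\|r\|_2^2}{(N-1)^2}.$$

Correlations of this size are negligible in the variance of the sample mean. We shall see that in any dimension only the overlaps of the removed slabs contribute, and that it suffices to know their total weight.

## 4. MAIN RESULTS

Under the assumptions of Section 2 we prove Stein's theorem, in the form of [4, Thm. 1], together with Mathé's complement [4, Cor. 1].

**Theorem 1.** *For every $f\in L_2(dF)$,*

$$\lim_{N\to\infty}\sqrt N e(\vartheta_N,f)=\Phi_{LHS}(f).$$

**Corollary 1.** 1. *On the unit ball,*

$$\lim_{N\to\infty}\ \sup_{\|f\|_2\le1}\big|\sqrt N e(\vartheta_N,f)-\Phi_{LHS}(f)\big|=1.$$

2. *For every relatively compact $B\subset L_2(dF)$,*

$$\lim_{N\to\infty}\ \sup_{f\in B}\big|\sqrt N e(\vartheta_N,f)-\Phi_{LHS}(f)\big|=0.\tag{2}$$

The proof also determines the bounded classes on which convergence is uniform. Let $Q$ be the orthogonal projection onto the closure of $\mathcal A$, so that $\Phi_{LHS}(f)=\|(I-Q)f\|_2$.

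**Corollary 2.** *A bounded set $B\subset L_2(dF)$ satisfies (2) if and only if $Q(B)$ is relatively compact.*

*Remark 1.* It is asserted in [4, Remark 1] that (2) forces $B$ itself to be relatively compact. This needs correction. For $d\ge2$ the unit ball of $\mathcal A^\perp$ satisfies (2), by Corollary 2. Yet $\mathcal A^\perp$ has infinite dimension, since it contains all products $g_1(x_1)g_2(x_2)$ of square integrable functions with mean zero.

## 5. FITTING BY ADDITIVE STEP FUNCTIONS

Let $\mathcal A_N\subset\mathcal A$ be the linear span of the indicator functions of the slabs. It has finite dimension and contains the constants. We put

$$\Phi_N(f):=\min\{\|f-h\|_2,\ h\in\mathcal A_N\}.$$

Both $\Phi_N$ and $\Phi_{LHS}$ are seminorms, and

$$\Phi_{LHS}(f)\le\Phi_N(f)\le\|f\|_2.\tag{3}$$

**Proposition 1.** *For every $f\in L_2(dF)$ we have $\Phi_N(f)\to\Phi_{LHS}(f)$.*

*Proof.* By (3), the functions $h$ with $\Phi_N(h)\to0$ form a closed subspace. It contains the indicator of each half-space $\{x_l\le t\}$, which agrees with a sum of slab indicators outside a single slab and so has $\Phi_N\le N^{-1/2}$. Step functions are dense in $L_2(dF_l)$, so the subspace contains $\mathcal A$. For $h\in\mathcal A$, the inequality $\Phi_N(f)\le\|f-h\|_2+\Phi_N(h)$ now gives $\limsup\Phi_N(f)\le\|f-h\|_2$. Take the infimum over $h$ and use (3). $\square$

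## 6. ERROR ANALYSIS

Up to a factor close to one, the normalized error equals $\Phi_N(f)$. To state this precisely, let

$$\varepsilon_N:=\frac{N-1}{p}\Big(p+\frac dN-1\Big).$$

Since $p=1-d/N+O(N^{-2})$, we have $\varepsilon_N=O(1/N)$.

**Proposition 2.** *For every $f\in L_2(dF)$ and $N\ge2$,*

$$\big|Ne(\vartheta_N,f)^2-\Phi_N(f)^2\big|\le\varepsilon_N\,\Phi_N(f)^2.$$

*Proof.* Write $f=h+r$ with $h\in\mathcal A_N$ and $r\perp\mathcal A_N$. Then $\|r\|_2=\Phi_N(f)$ and $\int r\,dF=0$. By (a) the function $h$ is integrated exactly, so $\vartheta_N(f)-\int f\,dF=\vartheta_N(r)$. Squaring and using (b) and (c), we obtain

$$Ne(\vartheta_N,f)^2=\|r\|_2^2+\frac{N-1}{p}\iint r(x)r(y)\,\mathbb I_{\{K(x,y)=0\}}\,dF(x)\,dF(y).\tag{4}$$

For fixed $y$, the function $K(\cdot,y)$ is the sum of the indicators of the $d$ slabs through $y$. Thus $K(\cdot,y)-1$ lies in $\mathcal A_N$ and is orthogonal to $r$. The double integral is therefore unchanged if we replace $\mathbb I_{\{K=0\}}$ by

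$$W:=\mathbb I_{\{K=0\}}+K-1.$$

This kernel is bounded, symmetric and nonnegative. From $|r(x)r(y)|\le\frac12\big(r(x)^2+r(y)^2\big)$ and (1) we conclude

$$\Big|\iint r(x)r(y)W(x,y)\,dF(x)\,dF(y)\Big|\le\iint r(y)^2\,W(x,y)\,dF(x)\,dF(y)=\Big(p+\frac dN-1\Big)\|r\|_2^2.$$

Together with (4), this is the assertion. $\square$

*Proof of Theorem 1.* Combine Propositions 1 and 2 with $\varepsilon_N\to0$. $\square$

*Remark 2.* For $d=1$ we have $\varepsilon_N=0$, and Proposition 2 is the exact error formula for stratified sampling [4, Prop. 1]. For $d=2$ we have $\varepsilon_N=1/(N-1)$. In general $p+d/N-1\le\binom d2N^{-2}$ by Taylor's formula. For $N\ge2d$ we have $p\ge1/2$, and hence $\varepsilon_N\le d(d-1)/N$.

In the next proof, the oscillating function and the use of finite nets are taken from [4].

*Proof of Corollary 1.* Proposition 2 and (3) imply

$$\big|\sqrt Ne(\vartheta_N,f)-\Phi_N(f)\big|\le\varepsilon_N\Phi_N(f)\le\varepsilon_N\|f\|_2.$$

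On any bounded class we may therefore replace $\sqrt Ne(\vartheta_N,f)$ by $\Phi_N(f)$.

On the unit ball, (3) gives $0\le\Phi_N-\Phi_{LHS}\le1$. To attain the value $1$, split each $\Delta^1_i$ into two intervals of equal probability. Let $f(x)=1$ if $x_1$ lies in a left half, and $f(x)=-1$ otherwise. This function is additive, has norm $1$, and has integral zero over every slab. Hence $\Phi_{LHS}(f)=0$ and $\Phi_N(f)=1$, which proves the first assertion.

By (3), the functions $\Phi_N-\Phi_{LHS}$ are Lipschitz with constant $2$, and by Proposition 1 they tend to zero pointwise. A relatively compact set has a finite $\delta$-net for each $\delta>0$, so they tend to zero uniformly on it. This proves the second assertion. $\square$

*Proof of Corollary 2.* As just shown, (2) means that $\Phi_N-\Phi_{LHS}\to0$ uniformly on $B$. Since $\mathcal A_N\subset\mathcal A$, Pythagoras' theorem gives

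$$\Phi_N(f)^2-\Phi_{LHS}(f)^2=\Phi_N(Qf)^2.$$

As $B$ is bounded, (2) is thus equivalent to $\Phi_N\to0$ uniformly on $Q(B)$. If $Q(B)$ is relatively compact, this holds by the preceding proof, because $\Phi_{LHS}$ vanishes on $Q(B)$. Conversely, if it holds, then for every $\delta>0$ the bounded set $Q(B)$ lies within distance $\delta$ of a finite-dimensional space $\mathcal A_N$. It is therefore totally bounded. $\square$

## 7. VECTOR-VALUED INTEGRANDS

The two extensions in [4, Thms. 2 and 3] follow from the scalar case. Let $Y$ be a separable real Banach space and $f\in L_2(dF,Y)$. The error is now measured in the norm of $Y$. For $a$ in the dual space $Y'$ we write $f_a(x):=\langle f(x),a\rangle$.

**Theorem 2.** 1. *If $Y$ is a Hilbert space, then $\sqrt Ne(\vartheta_N,f)$ converges to the distance in $L_2(dF,Y)$ from $f$ to the $Y$-valued additive functions.*

2. *For general $Y$ and all $a,b\in Y'$,*

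$$\lim_{N\to\infty}N\operatorname{Cov}\big(\langle\vartheta_N(f),a\rangle,\langle\vartheta_N(f),b\rangle\big)=\int (I-Q)f_a\cdot(I-Q)f_b\,dF.$$

*Proof.* Let $f_1,f_2,\dots$ be the coordinates of $f$ in an orthonormal basis of $Y$. Then $Ne(\vartheta_N,f)^2=\sum_jNe(\vartheta_N,f_j)^2$. By Proposition 2 the terms are bounded by the summable sequence $(1+\sup_N\varepsilon_N)\|f_j\|_2^2$. Theorem 1 and dominated convergence show that the sum tends to $\sum_j\Phi_{LHS}(f_j)^2$.

This is the squared distance in question. It is a lower bound for it, because an additive function has additive coordinates. It is approached by fitting finitely many $f_j$ additively and replacing the others by zero.

For the second assertion we polarize, as in [4]: apply Theorem 1 to $f_a+f_b$ and $f_a-f_b$, subtract the squares, and divide by $4$. $\square$
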